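\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\resultlead}[1]{\par\smallskip\noindent\emph{#1.}\enspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\fE}{\mathfrak E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\bfseries Feature incompleteness under bilinear resampling:\\
ridge covering and sharp margin error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
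How much structure does a surrogate need in order to reproduce the
first-order effect of an image transformation on a classifier margin?
Bounja and Sakat showed that, under bilinear resampling, this effect is a
linear form plus signed ridges $C_i|\omega_i^\top u|$, and that one
off-coordinate ridge defeats every additive fit when the parameters are
independent. We answer the question for a polynomial of any degree $D$ plus
arbitrary functions of finitely many linear features, prescribed or learned,
of any dimensions. For every bounded parameter law with positive density near
the origin, however dependent or asymmetric, such a class is first-order
complete exactly when its feature subspaces can contain all the $\omega_i$.
Otherwise it fails even in probability. We also measure the defect. For
continuous positive densities on the ball we find its exact asymptotic value
as $D\to\infty$. For every $D$ we bound it below in terms of the $C_i$, with
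the optimal power of the ridge separation and a constant independent of the
resolution and of the number of features. For affine warps the bound holds at
every subpixel amplitude, with no remainder. A generic $N\times N$ image then
requires exactly $2N^2$ scalar or $2N$ bivariate features, and we determine
the order of the worst-case error for smaller budgets.
\end{abstract}

\section{Introduction}

Tangent models replace a small image transformation by its derivative at the
identity \cite{simard}. A bilinear sampler generally has no such derivative,
because its interpolant has kinks at the pixel nodes. Bounja and Sakat
\cite{bs} computed what takes its place. At amplitude $s$ and in direction
$u\in\R^q$, the image displacement projected on a margin gradient is
\begin{equation}
Z_s(u)=sF(u)+O(s^2),\qquad
F(u)=\ell^\top u+\sum_{i=1}^J C_i|\omega_i^\top u|,
\label{eq:F}
\end{equation}
with pairwise nonparallel unit vectors $\omega_i$ and nonzero $C_i$. Under a
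symmetric law, linear tangents miss the even part of $F$
\cite[Theorem~1]{bs}. Their strongest obstruction concerns \emph{independent}
parameters: the best \emph{coordinate-additive} fit has root-mean-square (RMS)
error $\Theta(s)$ exactly when some $\omega_i$ lies off the axes
\cite[Corollary~5]{bs}. This leaves open dependent parameters, interaction
terms and changes of coordinates. It also gives no lower bound, in terms of
the $C_i$, for the constant in $\Theta(s)$.

We address these questions together, for surrogates of the form
\begin{equation}
f(u)=f_0(u)+\sum_{j=1}^M\phi_j(\Pi_{E_j}u).
\label{eq:class}
\end{equation}
Here $f_0$ is a polynomial of degree at most $D$, the $\phi_j$ are arbitrary,
and $\Pi_{E_j}$ projects orthogonally onto a subspace $E_j$. The subspaces may
be fitted to the image, the classifier and the amplitude. The class includes
tangents of every order, ANOVA models of every interaction order, projection
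pursuit, and one-hidden-layer networks with any activation.

The least RMS error is $sd+O(s^2)$ for a number $d\ge0$. Our main result,
Theorem~\ref{thm:cover}, shows without independence or symmetry that $d=0$
exactly when an admissible choice of $E_1,\dots,E_M$ covers the ridge
directions. It contains the obstruction of \cite{bs} as a special case.
Theorem~\ref{thm:constant} evaluates the defect: if $U$ has a continuous
positive density on the unit ball and $w_\omega$ is the density of
$\omega^\top U$, then
\begin{equation}
\boxed{\ \lim_{D\to\infty}D^3d^2=\frac4{3\pi}\,
\min_{E_1,\dots,E_M}\ \sum_{\omega_i\notin E_1\cup\dots\cup E_M}
C_i^2\,w_{\omega_i}(0).\ }
\label{eq:limit}
\end{equation}
Theorem~\ref{thm:uniform} gives bounds at every degree, including $D=1$, with
constants that depend only on $q$.

We then draw consequences at finite amplitude, for realized margins of
possibly nonsmooth networks, and for affine warps. The results concern
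reconstruction of the margin; we report no experiments.

\section{Relation to prior work}

\emph{Sampling and additive models.}
First-order errors caused by interpolation were studied in \cite{polavarapu}.
The expansion \eqref{eq:F}, the notion of completeness and the use of gradient
jumps to isolate a ridge come from \cite{bs}, the closest earlier work.
Functional ANOVA with dependent inputs \cite{stone,hooker,ferrere} works with
prescribed coordinates, usually under bounds on the density. Our covering
criterion needs neither such bounds nor closedness of the surrogate class.

\emph{Ridge approximation.}
Lin and Pinkus \cite{linpinkus} describe spans of ridge functions through the
homogeneous polynomials vanishing on their directions. The identity
\eqref{eq:exact} below is a Hilbert-space form of that principle, based on the
Gegenbauer analysis of \cite{loganshepp,petrushev}, and we use it as a tool.
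Annihilating ridge sums by derivatives or differences is also classical
\cite{diaconis,buhmann}; see \cite{cheng} for a recent use. With free
directions, sharp rates are known for Sobolev balls \cite{maiorov,geuchen},
and lower bounds are known for radial targets \cite{oskolkov,wang}. We know of
no earlier covering criterion, exact constant or coefficientwise bound for a
\emph{given} signed ridge sum against free subspaces and arbitrary profiles.

\emph{Rank and separation.}
Our uniform bound adapts Sylvester's catalecticant rank argument
\cite{iarrobino} to $L^2$ error. Lemma~\ref{lem:sampling} is a sampling
inequality of a known type \cite{mnpw,kunis}, proved here in the form we need.
Coefficient bounds for networks on a \emph{fixed} set of directions are
studied in \cite{mnpw,lmsx}.

\section{Projected surrogate error}

Fix an image $x$ and a logit margin $m$ differentiable at $x$. Put
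$g=\nabla m(x)$ and $Z_s(u)=g^\top(T_{su}(x)-x)$, where $T$ is the implemented
transformation. Throughout, $q\ge2$, $D\ge1$, and $U\in\R^q$ is bounded with
law $P$.

A \emph{family} is a tuple $\cE=(E_1,\dots,E_M)$ of subspaces of dimensions
$k_j\ge1$; we allow $M=0$. Let $\cS(\cE,D)$ be the linear space of functions
\eqref{eq:class} with Borel profiles and all terms in $L^2(P)$. Let $\fE$ be a
nonempty compact set of families with the same dimensions $k_1,\dots,k_M$.
The features are \emph{prescribed} if $\fE$ is a singleton, and \emph{learned}
if it contains all families of these dimensions. Define
\[
\err_P(Z)=\inf_{\cE\in\fE}\dist_{L^2(P)}\bigl(Z,\cS(\cE,D)\bigr).
\]
This functional is positively homogeneous and $1$-Lipschitz. The class is
\emph{first-order complete} if $\err_P(Z_s)=o(s)$.

Let $\beta_\rho$ be the uniform law on the centered ball of radius $\rho$, and
$\beta=\beta_1$. Dilations preserve the form \eqref{eq:class}. Hence, for $F$
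positively homogeneous of degree one,
\begin{equation}
\begin{aligned}
P\ge c\,\beta_\rho&\ \Longrightarrow\ \err_P(F)\ge\sqrt c\,\rho\,\err_\beta(F),\\
P\le c\,\beta_\rho&\ \Longrightarrow\ \err_P(F)\le\sqrt c\,\rho\,\err_\beta(F).
\end{aligned}
\label{eq:compare}
\end{equation}
We therefore begin with $\beta$, and refine the splitting by parity used in
\cite{bs} into a splitting by degree.

Let $\cP_n$ be the space of homogeneous polynomials of degree $n$, with the
inner product of normalized surface measure $d\theta$ on the unit sphere. Its
dimension is $\nu_n=\binom{n+q-1}{q-1}$. Its reproducing kernel is the
Gegenbauer polynomial $K_n(\theta,\eta)=C_n^{(q/2)}(\theta^\top\eta)$, and
$K_n(\theta,\theta)=\nu_n$ \cite{petrushev,daixu}. The unit vectors
$\kappa_{n,\theta}=\nu_n^{-1/2}K_n(\cdot,\theta)$ thus satisfy
$\langle\psi,\kappa_{n,\theta}\rangle=\nu_n^{-1/2}\psi(\theta)$.

Under $\beta$, each $\theta^\top u$ with $\|\theta\|=1$ has density
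\[
\varpi(t)=b_q(1-t^2)^{(q-1)/2},\qquad
b_q=\frac{\Gamma(q/2+1)}{\sqrt\pi\,\Gamma((q+1)/2)}.
\]
Let $G_n$, a positive multiple of $C_n^{(q/2)}$, be its orthonormal
polynomials. We use the classical identity \cite{loganshepp,petrushev}
\begin{equation}
\int G_n(\theta^\top u)\,G_{n'}(\eta^\top u)\,d\beta(u)
=\mathbf 1_{\{n=n'\}}\,K_n(\theta,\eta)/\nu_n .
\label{eq:gegenbauer}
\end{equation}
To see it, note that averaging over the slices $\theta^\top u=t$ maps
polynomials to polynomials in $t$ without raising the degree. So
$G_n(\eta^\top u)$ is orthogonal to all polynomials of lower degree, and its
slice average is a multiple of $G_n(t)$. Taking $t=1$ identifies the multiple
as $G_n(\theta^\top\eta)/G_n(1)$.

Ridge polynomials span all polynomials. By \eqref{eq:gegenbauer}, the
assignment $G_n(\theta^\top\cdot)\mapsto\kappa_{n,\theta}$ therefore extends
to a unitary map $Z\mapsto(Z^{[n]})_{n\ge0}$ from $L^2(\beta)$ onto
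$\bigoplus_n\cP_n$, and on the sphere
\begin{equation}
Z^{[n]}(\theta)=\nu_n^{1/2}\int Z(u)\,G_n(\theta^\top u)\,d\beta(u).
\label{eq:transform}
\end{equation}
Write $I_n(\cE)$ for the polynomials in $\cP_n$ that vanish on $\bigcup_jE_j$.
For $\Phi\in\cP_n$ and $0\le a\le n$, define a bilinear form on
$\cP_a\times\cP_{n-a}$ and an integer by
\[
\mathsf T_a\Phi(\psi,\psi')=\int\Phi\,\psi\,\psi'\,d\theta,
\qquad R_a=\sum_{j=1}^M\binom{a+k_j-1}{k_j-1}.
\]
Singular values $\sigma_i$ are listed in decreasing order.

\begin{theorem}[Exact error and feature rank]
\label{thm:exact}
For $P=\beta$, every $Z\in L^2(\beta)$ and every family $\cE$,
\begin{equation}
\dist^2\bigl(Z,\cS(\cE,D)\bigr)
=\sum_{n>D}\bigl\|\Pi_{I_n(\cE)}Z^{[n]}\bigr\|^2 .
\label{eq:exact}
\end{equation}
Moreover, for $0\le a\le n$,
\begin{equation}
\bigl\|\Pi_{I_n(\cE)}Z^{[n]}\bigr\|^2
\ge\nu_a^{-1}\sum_{i>R_a}\sigma_i\bigl(\mathsf T_aZ^{[n]}\bigr)^2 .
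\label{eq:rank}
\end{equation}
\end{theorem}

\begin{proof}
Polynomials in $\Pi_Eu$ are dense among the square-integrable functions of
$\Pi_Eu$. They are spanned by the $G_n(\theta^\top u)$ with unit
$\theta\in E$. The image of the closure of $\cS(\cE,D)$ is thus the orthogonal
sum of the $\cP_n$ for $n\le D$ and of the spaces
\[
\operatorname{span}\Bigl\{\kappa_{n,\theta}:
\theta\in\textstyle\bigcup_jE_j,\ \|\theta\|=1\Bigr\}=I_n(\cE)^\perp,
\qquad n>D.
\]
This proves \eqref{eq:exact}.

Decompose $Z^{[n]}=\Phi+\Phi'$ with $\Phi\in I_n(\cE)$ and
$\Phi'\perp I_n(\cE)$. If $\psi\in I_a(\cE)$, then $\psi\psi'\in I_n(\cE)$, so
$\mathsf T_a\Phi'(\psi,\cdot)=0$. Restriction to the $E_j$ shows that
$I_a(\cE)$ has codimension at most $R_a$. Hence $\mathsf T_a\Phi'$ has rank at
most $R_a$, and the Eckart--Young theorem gives
$\|\mathsf T_a\Phi\|_{\rm HS}^2\ge\sum_{i>R_a}\sigma_i(\mathsf T_aZ^{[n]})^2$.
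An orthonormal basis $(\psi_\alpha)$ of $\cP_a$ satisfies
$\sum_\alpha\psi_\alpha^2=\nu_a$ on the sphere. By Bessel's inequality,
\[
\|\mathsf T_a\Phi\|_{\rm HS}^2\le\sum_\alpha\|\Phi\psi_\alpha\|^2
=\nu_a\|\Phi\|^2. \qedhere
\]
\end{proof}

The right side of \eqref{eq:rank} depends on the subspaces only through their
dimensions. This is why it applies to learned features.

\section{Explicit bilinear obstruction}

We adopt the sampler of \cite{bs}: a finite identity-aligned grid, a fixed
padded extension $\widetilde x$, and no active clipping. The output
$T_{su}(x)_p$ is the bilinear interpolant of $\widetilde x$ at $p+h_p(su)$,
where $h_p(su)=sV_pu+O(s^2)$ uniformly for bounded $u$. Denote the two rows of
$V_p$ by $V_{p,r}$, and the centered first and second differences along image
axis $r$ by $\nabla_r^c$ and $\Delta_{rr}$. For $|h_1|,|h_2|\le1$, the
interpolant at $p+h$ is exactly
\begin{equation}
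\bigl(1+h_1\nabla_1^c+\tfrac12|h_1|\Delta_{11}\bigr)
\bigl(1+h_2\nabla_2^c+\tfrac12|h_2|\Delta_{22}\bigr)\widetilde x_p .
\label{eq:bilinear}
\end{equation}
Expanding and grouping parallel rows gives \eqref{eq:F}, uniformly for bounded
$u$, with
\[
C_i=\tfrac12\sum_{V_{p,r}\parallel\omega_i}
\|V_{p,r}\|\,g_p^\top\Delta_{rr}\widetilde x_p
\]
\cite[Proposition~2 and Corollary~3]{bs}. Groups with $C_i=0$ are discarded,
and the others are said to \emph{survive}. Setting $d_P=\err_P(F)$, we obtain
\begin{equation}
\err_P(Z_s)=s\,d_P+O(s^2),
\label{eq:first}
\end{equation}
with a remainder uniform in $\fE$ and $D$. Let
$\cU(\cE)=\{i:\omega_i\notin\bigcup_jE_j\}$, and say that $\cE$ \emph{covers}
the ridges if $\cU(\cE)$ is empty.

\subsection{Completeness under dependent laws}

A class with learned features need not be closed: $u_2\phi'(u_1)$ is a limit
of sums of two ridge functions. Excluding exact representations of $F$ would
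therefore not suffice. The next theorem shows that limits bring no advantage.

\begin{theorem}[Covering criterion]
\label{thm:cover}
Assume one of the following.
\begin{enumerate}
\item[(a)] $\beta_\rho\ll P$ for some $\rho>0$, and $\fE$ is arbitrary.
\item[(b)] $\fE$ is a single family of coordinate subspaces, and $\mu\ll P$
for some product law $\mu$ whose support contains a neighborhood of $0$.
\end{enumerate}
Then $d_P=0$ if and only if some $\cE\in\fE$ covers the ridges. If none does,
there is $\varepsilon>0$ such that, for all sufficiently small $s$,
\begin{equation}
P\bigl(|Z_s-f|>\varepsilon s\bigr)\ge\varepsilon
\label{eq:prob}
\end{equation}
for every $f$ of the form \eqref{eq:class} with $\cE\in\fE$ and real Borel
profiles, integrable or not.
\end{theorem}

\begin{proof}
If $\cE$ covers the ridges, then $F\in\cS(\cE,D)$ and $d_P=0$. Also,
\eqref{eq:prob} and \eqref{eq:first} imply $d_P\ge\varepsilon^{3/2}$. It
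remains to find a covering family when \eqref{eq:prob} fails for every
$\varepsilon$. In that case, division by $s$ gives surrogates $f_l$, with
families $\cE_l\in\fE$, that converge to $F$ in $P$-probability. By
compactness we may assume $\cE_l\to\cE\in\fE$.

Suppose that $\omega=\omega_i$ lies in no $E_j$. Choose $u_0\in\omega^\perp$
close to $0$ and on no other ridge hyperplane. On a small ball $O$ about
$u_0$, $F$ is a linear function plus $C_i|\omega^\top u|$. Consider a product
$\mathcal D$ of $\lambda\ge2$ forward differences whose steps $v$ all satisfy
$\omega^\top v=t>0$. If $y=\omega^\top u\in(-t,0)$ and all evaluation points
lie in $O$, then
\begin{equation}
\mathcal DF(u)=C_i\sum_{j=0}^\lambda(-1)^{\lambda-j}\binom\lambda j|y+jt|
=2(-1)^\lambda C_i|y|\ne0 .
\label{eq:kink}
\end{equation}

Assume (a), and take $O$ inside the ball of radius $\rho$. Then $f_l\to F$ in
Lebesgue measure on $O$. Let $Q_{j,l}$ project onto the orthogonal complement
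of the $j$th subspace of $\cE_l$, and put
\begin{equation}
y_{j,l}=Q_{j,l}\,\omega\big/\|Q_{j,l}\,\omega\|^2 .
\label{eq:normal}
\end{equation}
For large $l$ these vectors are defined and bounded, and
$\omega^\top y_{j,l}=1$. Form $\mathcal D_l$ from the steps
$ty_{1,l},\dots,ty_{M,l}$ and $D+1$ copies of $t\omega$, so that
$\lambda=M+D+1$. The first $M$ differences annihilate the feature terms of
$f_l$, and the others annihilate its polynomial term. Thus
$\mathcal D_lf_l=0$.

For a small fixed $t$, there is a nonempty open set
$O'\subset\{-t<\omega^\top u<-t/2\}$, independent of $l$, from which all
evaluation points stay in $O$. By \eqref{eq:kink},
$|\mathcal D_l(F-f_l)|\ge|C_i|t$ on $O'$. For each $u\in O'$, one of the
$2^\lambda$ evaluation points therefore has
$|F-f_l|\ge2^{-\lambda}|C_i|t$. Translations preserve volume, so this
inequality holds on a subset of $O$ of volume at least $2^{-\lambda}|O'|$.
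This contradicts convergence in measure.

Assume (b), and let $S$ be the set of coordinates in which $\omega$ is
nonzero. Every $E_j$ omits a coordinate of $S$. Along a subsequence,
$f_l\to F$ $\mu$-almost everywhere. Draw $U^0,\dots,U^{D+1}$ independently
from $\mu$. Use their coordinates as nodes for the tensor divided difference
of order $D+1$ in each coordinate of $S$, freezing the remaining coordinates
at $U^0$. When the nodes in each coordinate of $S$ are distinct, this
functional is defined and annihilates every $f_l$.

Each evaluation point has law $\mu$. The functional therefore annihilates $F$
almost surely on the event that the nodes are distinct. By continuity and the
support assumption, it does so for \emph{all} distinct nodes near $0$. Take
equally spaced nodes, with step $t/(e_r^\top\omega)$ in coordinate $r\in S$.
This contradicts \eqref{eq:kink} with $\lambda=(D+1)|S|$.
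\end{proof}

Case (b), with $P=\mu$, $D=1$ and the coordinate axes, is the obstruction in
\cite[Corollary~5]{bs}. In either case, the least complete interaction order
is the largest number of nonzero coordinates in a surviving ridge. Full
support alone could not replace the hypotheses: if $P$ is carried by a
countable dense set with distinct first coordinates, then $F$ is almost surely
a function of $u_1$.

\subsection{Size of the defect}

In this subsection, implicit constants in $\lesssim$ and $\asymp$ depend only
on $q$. Expand $|t|=\sum_n\gamma_nG_n(t)$; the odd coefficients vanish. We have
\[
\bigl((1-t^2)\varpi G_n'\bigr)'=-n(n+q)\varpi G_n,\qquad
\bigl((1-t^2)\varpi\bigr)'=-(q+1)t\varpi .
\]
Two integrations by parts give
$n(n+q)\gamma_n=-2b_qG_n(0)+(q+1)\gamma_n$. For even $n$, the standard values
of the Gegenbauer polynomials \cite{daixu} and Stirling's formula then yield
\[
\gamma_n=\frac{-2b_qG_n(0)}{(n-1)(n+q+1)},\qquad
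G_n(0)^2=\frac{2n+q}{q\,\nu_n}\left(\frac{(q/2)_{n/2}}{(n/2)!}\right)^2
\longrightarrow\frac2{\pi b_q}.
\]
Consequently,
\begin{equation}
\gamma_n^2\asymp n^{-4}\quad(n\ge2\text{ even}),\qquad
\sum_{n>D}\gamma_n^2\sim\frac{4b_q}{3\pi D^3}\quad(D\to\infty).
\label{eq:gamma}
\end{equation}

\begin{theorem}[Exact asymptotic defect]
\label{thm:constant}
Let $P=w\beta$, with $w$ continuous and positive on the closed unit ball, and
let $w_\omega$ be the continuous density of $\omega^\top U$. For every $\fE$,
\[
\lim_{D\to\infty}D^3d_P^2=\frac4{3\pi}\min_{\cE\in\fE}
\sum_{i\in\cU(\cE)}C_i^2\,w_{\omega_i}(0).
\]
\end{theorem}

\begin{proof}
The minimum exists because the sum takes finitely many values. Write
$[\chi]_i$ for the average of a function $\chi$ over the unit disc of
$\omega_i^\perp$, so that $w_{\omega_i}(0)=b_q[w]_i$. Put
$H_D=\sum_{n>D}\gamma_nG_n$ and $H_{D,i}(u)=H_D(\omega_i^\top u)$.

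\emph{Concentration of the residuals.}
The components of $tH_D(t)$ of degree greater than $D+1$ are those of $t|t|$.
Their total norm is $O(D^{-2})$ by Jackson's theorem, since $t|t|$ has a
Lipschitz derivative. The component $\langle H_D,tG_n\rangle$ vanishes for
$n<D$, and is at most $(\gamma_{D+1}^2+\gamma_{D+2}^2)^{1/2}$ in modulus for
$n=D,D+1$. Hence $\|tH_D\|=O(D^{-2})=o(\|H_D\|)$. By \eqref{eq:gamma}, the
measure $D^3H_{D,i}^2\beta$ converges weakly to $4b_q/(3\pi)$ times the
uniform law on the disc of $\omega_i^\perp$. For continuous $\chi$, it follows
that
\begin{equation}
D^3\int\chi\,H_{D,i}H_{D,i'}\,d\beta\longrightarrow
\mathbf 1_{\{i=i'\}}\,\frac{4b_q}{3\pi}\,[\chi]_i .
\label{eq:conc}
\end{equation}
For $i\ne i'$, apply Cauchy--Schwarz on the slab
$|\omega_i^\top u|\le\varepsilon$ and on its complement. The limit measure for
$i$ gives no mass to the complement, and the limit measure for $i'$ gives the
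slab a mass tending to zero with $\varepsilon$.

\emph{Upper bound.}
For each $\cE$, the function $F-\sum_{i\in\cU(\cE)}C_iH_{D,i}$ belongs to
$\cS(\cE,D)$. Apply \eqref{eq:conc} with $\chi=w$.

\emph{Lower bound.}
Choose degrees $D=D_l\to\infty$, families $\cE_l\to\cE\in\fE$ and
$f_l\in\cS(\cE_l,D)$ such that $D^3\|F-f_l\|_{L^2(P)}^2$ tends to the lower
limit of $D^3d_P^2$. We may assume that $\cU=\cU(\cE)$ is nonempty. Fix a
polynomial $\chi$ of degree $L$, positive on the ball. We construct a function
$z$, close to $\sum_{i\in\cU}C_iH_{D,i}$, with $\chi z\perp\cS(\cE_l,D)$ in
$L^2(\beta)$.

For $i\in\cU$, take the vectors \eqref{eq:normal} with $\omega=\omega_i$ and
set
\[
\Lambda_i(\theta)=\prod_{j=1}^M(y_{j,l}^\top\theta)^{L+1},\qquad
L'=M(L+1),\qquad
\xi_{n,i}=\Lambda_i\,\kappa_{n-L',\omega_i}\in\cP_n .
\]
The polynomial $\Lambda_i$ vanishes to order $L+1$ on each subspace of
$\cE_l$. It satisfies $\Lambda_i(\omega_i)=1$, and its coefficients are
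bounded uniformly in large $l$.

For a unit vector $\omega$, the polynomial
$(\omega^\top\theta)\kappa_{n,\omega}(\theta)\in\cP_{n+1}$ equals
$\nu_n^{1/2}$ at $\omega$. Its squared norm is therefore at least
$\nu_n/\nu_{n+1}$, and so
\[
\int\bigl(1-(\omega^\top\theta)^2\bigr)\kappa_{n,\omega}^2\,d\theta
\le1-\frac{\nu_n}{\nu_{n+1}}=\frac{q-1}{n+q}.
\]
Thus $\kappa_{n,\omega_i}^2\,d\theta$ concentrates at $\pm\omega_i$, where
$\Lambda_i^2=1$, and $\|\xi_{n,i}\|\to1$. Also
$\langle\xi_{n,i},\kappa_{n,\omega_i}\rangle=(\nu_{n-L'}/\nu_n)^{1/2}\to1$.
Hence $\|\xi_{n,i}-\kappa_{n,\omega_i}\|\to0$ as $n\to\infty$, uniformly in
large $l$.

Define $z\in L^2(\beta)$ by $z^{[n]}=\gamma_n\sum_{i\in\cU}C_i\xi_{n,i}$ for
$n>D+L$, and $z^{[n]}=0$ otherwise. Since
$H_{D,i}^{[n]}=\gamma_n\kappa_{n,\omega_i}$ for $n>D$, \eqref{eq:gamma} gives
\begin{equation}
\Bigl\|z-\sum_{i\in\cU}C_iH_{D,i}\Bigr\|_{L^2(\beta)}=o(D^{-3/2}).
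\label{eq:z}
\end{equation}
By construction, $\chi z$ is orthogonal to polynomials of degree at most $D$.
By \eqref{eq:transform} and homogeneity, the polynomial
$\theta\mapsto\int z(u)(\theta^\top u)^n\,d\beta$ is a linear combination of
the polynomials $\|\theta\|^{2j}z^{[n-2j]}(\theta)$. It therefore vanishes to
order $L+1$ on each subspace $E$ of $\cE_l$. Differentiating in $\theta$ gives
\[
\int z(u)\,u^\alpha(\theta^\top u)^{n'}\,d\beta=0
\qquad(|\alpha|\le L,\ n'\ge0,\ \theta\in E).
\]
Thus $\chi z$ is orthogonal to all polynomials in $\Pi_Eu$, and by density to
all of $\cS(\cE_l,D)$.

Finally, $F-\sum_{i=1}^JC_iH_{D,i}$ is a polynomial of degree at most $D$.
Cauchy--Schwarz, \eqref{eq:conc} and \eqref{eq:z} yield
\[
D^3\|F-f_l\|_{L^2(P)}^2\ge
D^3\,\frac{\bigl(\int\chi z\sum_{i=1}^JC_iH_{D,i}\,d\beta\bigr)^2}
{\int\chi^2z^2/w\,d\beta}
\longrightarrow\frac{4b_q}{3\pi}\,
\frac{\bigl(\sum_{i\in\cU}C_i^2[\chi]_i\bigr)^2}
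{\sum_{i\in\cU}C_i^2[\chi^2/w]_i}.
\]
Letting $\chi\to w$ uniformly completes the proof.
\end{proof}

So, asymptotically, the best use of the features is to absorb ridges exactly,
and dependence enters only through the marginal densities at zero. The limit
is taken for a fixed image. We next give bounds that are uniform in the image
and its resolution.

Let $\varrho(\theta,\eta)=(1-(\theta^\top\eta)^2)^{1/2}$, a metric on
unoriented directions. Fix $\delta\in(0,1]$ with
$\varrho(\omega_i,\omega_{i'})\ge\delta$ for $i\ne i'$. Define
$X_n:\cP_n\to\R^J$ by $X_n\psi=\nu_n^{-1/2}(\psi(\omega_i))_i$. Then
$X_n^*e_i=\kappa_{n,\omega_i}$, and $F^{[n]}=\gamma_nX_n^*C$ for $n\ge2$.

\begin{lemma}[Sampling on separated ridges]
\label{lem:sampling}
There is $A=A(q)\ge1$ such that $\|X_n\|^2\le A(1+1/(n\delta))^{q-1}$ for all
$n\ge1$, and $X_n$ has a right inverse of norm at most $A$ whenever
$n\ge A/\delta$.
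\end{lemma}

\begin{proof}
Write $n=qn_1+n_2$ with $0\le n_2<q$. The expression
\[
(\cos t)^{n_2}\left(\frac{\sin((n_1+1)t)}{(n_1+1)\sin t}\right)^q
\]
is a polynomial in $\cos t$ of degree $n$ and of the parity of $n$.
Substituting $\cos t=\omega_i^\top\theta$ defines $\zeta_i\in\cP_n$ with
$\zeta_i(\omega_i)=1$ and
$|\zeta_i(\theta)|\le\min\{1,(q/(n\varrho(\theta,\omega_i)))^q\}$.
A $\varrho$-ball of radius $t\le1$ has measure $\asymp t^{q-1}$, and so
contains $\lesssim(1+t/\delta)^{q-1}$ ridge directions. Summing over dyadic
shells gives
\[
\int|\zeta_i|\,d\theta\lesssim n^{1-q},\qquad
\sup_\theta\sum_i|\zeta_i(\theta)|\lesssim\Bigl(1+\frac1{n\delta}\Bigr)^{q-1},
\qquad
\sum_{i'\ne i}|\zeta_{i'}(\omega_i)|\lesssim(n\delta)^{-q}.
\]
For $\psi\in\cP_n$, the reproducing property in $\cP_{2n}$ gives
$\psi(\omega_i)^2\le\nu_{2n}\int\psi^2\zeta_i^2\,d\theta$. Summing over $i$
and using $\nu_{2n}\le2^{q-1}\nu_n$ proves the first claim.

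When $n\delta$ is large, the symmetric matrix $(\zeta_{i'}(\omega_i))$ is
within $1/2$ of the identity in operator norm. Given $y\in\R^J$, we can thus
solve $\sum_{i'}v_{i'}\zeta_{i'}(\omega_i)=\nu_n^{1/2}y_i$ with
$\|v\|\le2\nu_n^{1/2}\|y\|$. Then $\psi=\sum_iv_i\zeta_i$ satisfies
$X_n\psi=y$, and
\[
\|\psi\|^2\le\sup_\theta\sum_i|\zeta_i(\theta)|\cdot
\sum_iv_i^2\int|\zeta_i|\,d\theta
\lesssim n^{1-q}\nu_n\|y\|^2\lesssim\|y\|^2. \qedhere
\]
\end{proof}

Let $\tail_R(C)$ be the Euclidean norm of $C$ after its $R$ entries of largest
modulus have been deleted.

\begin{theorem}[Bounds uniform in the resolution]
\label{thm:uniform}
Put $a=\lceil A/\delta\rceil$. For every $\fE$ and every $D\ge1$,
\begin{equation}
d_\beta\gtrsim(D+\delta^{-1})^{-3/2}\,\tail_{R_a}(C).
\label{eq:lower}
\end{equation}
If $D\ge1/\delta$, then also
$d_\beta^2\lesssim D^{-3}\min_{\cE\in\fE}\sum_{i\in\cU(\cE)}C_i^2$.
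In particular, $M$ learned scalar features have $R_a=M$, and for
$D\ge1/\delta$ they satisfy $d_\beta\asymp D^{-3/2}\tail_M(C)$.
\end{theorem}

\begin{proof}
For $n\ge2$, the reproducing property gives
\begin{equation}
\mathsf T_aF^{[n]}=\gamma_n\Bigl(\frac{\nu_a\nu_{n-a}}{\nu_n}\Bigr)^{1/2}
X_a^*\diag(C)X_{n-a}.
\label{eq:factor}
\end{equation}
Let $n>\max(D,2a)$. Both $X_a$ and $X_{n-a}$ have right inverses of norm at
most $A$. The $i$th singular value of $X_a^*\diag(C)X_{n-a}$ is therefore at
least $A^{-2}$ times that of $\diag(C)$. Since $\nu_{n-a}/\nu_n\ge2^{1-q}$,
\eqref{eq:rank} gives, for every $\cE\in\fE$,
\[
\bigl\|\Pi_{I_n(\cE)}F^{[n]}\bigr\|^2
\ge2^{1-q}A^{-4}\gamma_n^2\,\tail_{R_a}(C)^2 .
\]
Summation using \eqref{eq:exact} and \eqref{eq:gamma} proves \eqref{eq:lower}.

For the upper bound, let $C'$ be $C$ with the covered entries set to zero.
Covered ridges are orthogonal to $I_n(\cE)$, so the sum in \eqref{eq:exact} is
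at most $\sum_{n>D}\gamma_n^2\|X_n\|^2\|C'\|^2\lesssim D^{-3}\|C'\|^2$. With
learned lines, choose the $M$ ridges of largest modulus.
\end{proof}

By \eqref{eq:compare}, these bounds extend to dependent laws with density
bounds, and to the uniform law on the cube. For the additive class of
\cite{bs} they give $d_\beta\gtrsim\delta^{3/2}\tail_q(C)$, which remains true
after any fitted linear change of coordinates. The exponent $3/2$ is optimal
even for $D=1$. Indeed,
\[
|u_2+\delta u_1|+|u_2-\delta u_1|-2|u_2|=2(\delta|u_1|-|u_2|)_+
\]
has ridge separation $\asymp\delta$ and $\tail_2(C)\ge1$, while its $L^2$ norm
is $O(\delta^{3/2})$.

\subsection{Finite amplitudes and realized margins}

The remainder in \eqref{eq:first} can exceed a small defect unless $s$ is very
small. For displacements that are linear in the parameters, one step of
Richardson extrapolation removes it from the lower bounds.

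\begin{corollary}[Obstruction at every subpixel amplitude]
\label{cor:finite}
Suppose that $h_p(su)=sV_pu$ exactly, that $P\ge c\beta_\rho$, and that
$s\rho\|V_{p,r}\|\le1$ for all $p,r$. Then
\[
\err_P(Z_s)\ge\frac{\sqrt c\,\rho}{1+2^{2+q/2}}\;s\,d_\beta .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:bilinear}, $Z_s-sF$ is positively homogeneous of degree two on
the ball of radius $\rho$. Hence $sF(u)=4Z_s(u/2)-Z_s(u)$ there. If $f$ has
the form \eqref{eq:class}, so does $\widetilde f(u)=4f(u/2)-f(u)$, with the
same subspaces and degree. The dilation $u\mapsto u/2$ acts on
$L^2(\beta_\rho)$ with norm at most $2^{q/2}$. Therefore
\[
s\rho\,d_\beta\le\|sF-\widetilde f\|_{L^2(\beta_\rho)}
\le(1+2^{2+q/2})\|Z_s-f\|_{L^2(\beta_\rho)}
\le\frac{1+2^{2+q/2}}{\sqrt c}\,\|Z_s-f\|_{L^2(P)}. \qedhere
\]
\end{proof}

Now let $\Delta_s(u)=m(T_{su}(x))-m(x)$ be the realized margin change. By
\eqref{eq:bilinear}, $T_{su}(x)-x=s\Psi(u)+O(s^2)$, where $\Psi$ is
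continuous, piecewise linear and positively homogeneous. In the next statement
$m$ need not be differentiable. Its hypothesis holds for networks composed of
smooth layers, ReLU and max-pooling, at every input \cite{scholtes}.

\begin{corollary}[Realized margins]
\label{cor:real}
Let $m$ be Lipschitz near $x$, with a piecewise linear directional derivative
$m'(x;\cdot)$, and put $F_m=m'(x;\Psi(\cdot))$. Then
\[
\err_P(\Delta_s)=s\,\err_P(F_m)+o(s).
\]
Under (a) or (b) of Theorem~\ref{thm:cover}, $\err_P(F_m)>0$ unless some
$\cE\in\fE$ covers the normals of all facets across which $\nabla F_m$ jumps.
If $m$ is differentiable at $x$, then $F_m=F$, and
Theorems~\ref{thm:cover}, \ref{thm:constant} and \ref{thm:uniform} describe
the leading coefficient.
\end{corollary}

\begin{proof}
In finite dimension, Lipschitz continuity and directional differentiability
give $m(x+v)-m(x)=m'(x;v)+o(\|v\|)$. Thus $\Delta_s/s\to F_m$ uniformly on
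bounded sets, which proves the expansion. Near a generic point of a facet with
normal $\omega$ and nonzero jump, $F_m$ is a linear function plus a nonzero
multiple of $|\omega^\top u|$. By homogeneity, this point can be taken close
to $0$. The necessity argument in Theorem~\ref{thm:cover} used only this local
form and continuity, so it applies to each such $\omega$.
\end{proof}

\subsection{Consequences for affine warps}

Place the pixels of an $N\times N$ image, $N\ge3$, at the points
$\bar p=(p_1,p_2)$ of the equispaced grid in $[-1,1]^2$. Consider the
displacements, in pixel units,
\[
h_p(u)=(p_1u_1+p_2u_2+u_3,\ \ p_1u_4+p_2u_5+u_6),\qquad q=6.
\]
The $2N^2$ rows $V_{p,r}$ are the vectors $(\bar p,1)$ in two orthogonal
copies of $\R^3$. Their norms lie in $[1,\sqrt3]$, and the cross product gives
$\varrho((\bar p,1),(\bar p',1))\ge\|\bar p-\bar p'\|/3$ after normalization.
We may thus take $\delta=1/(2N)$. No two pixels can cancel: the ridge $(p,r)$
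survives exactly when $g_p^\top\Delta_{rr}\widetilde x_p\ne0$.
Corollary~\ref{cor:finite} applies whenever $s\rho\le1/\sqrt3$, at every
resolution.

\begin{corollary}[Feature budget of an affine warp]
\label{cor:affine}
Consider $M$ learned features of dimension $k$.
\begin{enumerate}
\item[(i)] Suppose $\beta_\rho\ll P$ and all ridges survive. For every $D$,
the least $M$ giving completeness is $2N^2$ if $k=1$, $2N$ if $k=2$, and $2$
if $3\le k\le5$.
\item[(ii)] Let $P$ be uniform on the unit ball or on $[-1,1]^6$, let $D=1$,
and let $k\in\{1,2\}$. There is an absolute $c>0$ such that, for
$1\le M\le cN^{3-k}$,
\[
\sup_{x,g}d_P\asymp N^2M^{-5/(6-2k)}.
\]
The supremum is over single-channel images with $0\le\widetilde x\le1$ and
gradients with $|g_p|\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We apply Theorem~\ref{thm:cover}. A line contains at most one ridge. A
plane containing a ridge from each block contains no further ridge. A plane
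containing two ridges of one block meets its grid along a line, hence in at
most $N$ points. So $2N$ planes are necessary, and the rows of the two grids
attain this number. The two blocks cover all ridges, and no proper subspace
does.

(ii) For the lower bound, take alternating vertical stripes of values $0$ and
$1$. Set $g_p=\operatorname{sign}\Delta_{11}\widetilde x_p$ at interior pixels
and $g_p=0$ on the border. Then $(N-2)^2$ ridges survive, all in the first
block, with $1\le C_i\le\sqrt3$. The law $P$ dominates a fixed multiple of the
product of the uniform laws on two three-dimensional balls of radius $1/2$.
Freezing $(u_4,u_5,u_6)$ turns a surrogate into one on $\R^3$ with $M$
features of dimension at most $k$. By Fubini and scaling, it suffices to treat
$q=3$ and $P=\beta$.

For $1\le a\le2N$, the matrix $Y=X_a^*\diag(C)X_a$ is positive semidefinite.
It has $\tr Y=\sum_iC_i\asymp N^2$, and $\|Y\|\lesssim N^2/a^2$ by
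Lemma~\ref{lem:sampling}. Also $R_a\le2Ma^{k-1}$. Put
$a_0=\lceil A_1M^{1/(3-k)}\rceil$, with $A_1$ a large absolute constant, and
choose $c$ so that $a_0\le N$. For $a_0\le a\le2a_0$ we have
$R_a\|Y\|\le\frac12\tr Y$, and Cauchy--Schwarz gives
\[
\sum_{i>R_a}\sigma_i(Y)^2\ge\frac{(\tr Y)^2}{4\nu_a}.
\]
By \eqref{eq:rank} and \eqref{eq:factor}, degree $n=2a$ contributes at least
$\gamma_n^2(\tr Y)^2/(4\nu_n)\asymp N^4a^{-6}$ to \eqref{eq:exact}. Summing
over $a$ gives $d_\beta^2\gtrsim N^4a_0^{-5}$, as required.

For the upper bound, treat the two blocks separately, using
\eqref{eq:compare} for their marginal laws. Let $L\ge1$ be the largest integer
with $2(L+1)^{3-k}\le M$. In each block use $L+1$ distinct planes if $k=2$,
and the lines through an $(L+1)\times(L+1)$ grid in $\{\theta_3=1\}$ if $k=1$.
Then $I_n=\{0\}$ for $n\le L$. If no such $L$ exists, put $L=1$ and use only
the polynomial term. In both cases $L\asymp M^{1/(3-k)}$ and $L\le N$. Since
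$\|C\|^2\le3N^2$ in each block, \eqref{eq:exact} and
Lemma~\ref{lem:sampling} bound its squared error by
\[
\sum_{n>L}\gamma_n^2\|X_n\|^2\|C\|^2
\lesssim N^2\sum_{n>L}n^{-4}(1+N/n)^2\lesssim N^4L^{-5}. \qedhere
\]
\end{proof}

The exponent in (ii) agrees with the Sobolev rate of \cite{geuchen} at
smoothness $5/2$ in dimension three. Here it is attained by one explicit image
and gradient, throughout the stated range of $M$.

\section{Discussion}

\resultlead{What a complete surrogate must contain}
The additive obstruction of \cite{bs} is one instance of a covering condition.
A surviving ridge has to lie inside a feature subspace. Dependence between
parameters, unrestricted profiles and tangents of higher order do not relax
this requirement. In particular, the coupled formula \eqref{eq:F} uses the
least possible number of scalar features.

\resultlead{What an incomplete surrogate loses}
At high degree, each omitted ridge contributes its own term to
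\eqref{eq:limit}. At any degree, including the additive setting of \cite{bs},
inequality \eqref{eq:lower} bounds the loss from below using only the clean
image, the margin gradient and the sampler geometry.

\resultlead{Scope}
The exact constant is proved for densities on the ball; for other supports
with density bounds we obtain the order. For features of dimension at least
two, \eqref{eq:lower} discards $R_a$ coefficients and need not be sharp for
every image. Corollary~\ref{cor:finite} concerns the projected response and
displacements linear in the parameters, so exact rotations retain the
$O(s^2)$ remainder. At a kink of the network, covering is only shown to be
necessary. None of the results certifies a classifier's decision.

\end{document}
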